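# Optimal Polynomial-Time Regret for Single Index Bandits without Stein's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, an arm $x\in\mathbb R^d$ has mean reward $f(x^\top\theta_*)$, with $f$ and $\theta_*$ unknown. Dey, Bhore and Ghosh obtained regret $\tilde O(T^{2/3})$ for non-monotone Lipschitz links when the arms come from a known smooth density and the average slope of $f$ is bounded away from zero. We determine what polynomial-time policies can achieve without these conditions, for noise of constant variance.

For Lipschitz links with any fixed number of monotone pieces, we obtain regret $\tilde O(T^{3/4})$ against adversarially chosen arms. The same algorithm has regret $\tilde O(T^{4/5})$ whenever the level sets of the reward are cut out by polynomials of fixed degree. This class includes discontinuous links and multi-index rewards. Under the continuous LWE assumption, both exponents are optimal in polynomial time, although exponential time achieves $2/3$. Under the same assumption, the second class admits no polynomial-time exponent below $1$ if the noise variance may depend on the arm.

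## 1 Introduction

A single index model describes a response through one projection of the covariates: $\mathbb E[y\mid x]=f(x^\top\theta_*)$. Kang et al. [1] brought this model to contextual bandits, removing the known link that generalized linear bandits require. They proved regret $\tilde O(\sqrt T)$ for monotone links, and $\tilde O(T^{3/4})$ for general Lipschitz links with Gaussian arms. Dey, Bhore and Ghosh [2] lowered the latter bound to $\tilde O(d^2T^{2/3})$ and showed that $2/3$ is the minimax exponent.

Both papers find $\theta_*$ through Stein's identity. This requires i.i.d. arms from a known smooth density, and it requires $\mu^*=\mathbb E f'(X^\top\theta_*)$ to stay away from zero. The method already fails for a symmetric peak with centred Gaussian arms. Dey et al. ask for a technique that works when $\mu^*=0$, for results beyond bounded Lipschitz links, and for multi-index extensions. Kang et al. ask about adversarial arms.

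With unlimited computation, the distributional conditions are unnecessary. Lipschitz single index functions have uniform $\varepsilon$-nets of log-size $O(1/\varepsilon+d\log(1/\varepsilon))$. For $K$ arms and sub-Gaussian noise, aggregating over a net and applying [3] gives regret $\tilde O(\sqrt K\,T^{2/3}+\sqrt{KdT})$ in exponential time. The remaining question is computational:

*What is the best regret achievable in polynomial time when nothing is assumed about the distribution of the arms?*

### 1.1 Summary of contributions

We find the optimal exponent of $T$ in three settings. Here $m\ge2$ is any fixed integer, and factors polynomial in $d$ and $K$ are allowed. Optimality is conditional on the hardness of continuous learning with errors (CLWE).

| Mean reward | Noise | Optimal polynomial-time exponent |
|---|---|---|
| Lipschitz link with $m$ monotone pieces | constant variance | $3/4$ |
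| Level sets of degree $m$ | constant variance | $4/5$ |
| Level sets of degree $m$ | binary rewards | $1$ |

*Regret without Stein's identity.* Our algorithm, `SieveSIB`, has regret $\tilde O(\sqrt K\,d^{2m}T^{3/4})$ in the first setting (Theorem 1). The arms may be adaptive and adversarial. The exponent of $T$ does not deteriorate with $m$.

*Beyond Lipschitz links and one index.* Theorem 2 gives the exponent $4/5$ with no continuity assumption and no bound on the number of indices.

*Matching lower bounds.* Theorem 3 shows that all three exponents are optimal. The $3/4$ barrier already holds for unimodal links, two i.i.d. arms and Gaussian noise.

#### 1.1.1 Novelty and Technical Challenges

If $f$ has $m$ monotone pieces, then $f-v$ has the sign of a polynomial of degree at most $m$. One can therefore test a forecast $v$ by correlating its errors with polynomials. These tests are weak near the roots. Even for a Lipschitz link, an error $\varepsilon$ near $m$ clustered roots may produce a correlation of only $\varepsilon^{m+1}$.

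We remove this loss by also forecasting the squared error. The polynomial test certifies small errors far from the roots. Because the noise variance is constant, the second forecast transfers this certificate to all rounds that received similar forecasts. The transfer needs many rounds to lie far from the roots of an unknown polynomial. We guarantee this with an online outlier-removal structure, which we call a *sieve*.

The lower bound must turn the periodic structure of CLWE into a link with a single peak. We mix two samples at a random angle, which smooths away every period except the central one.

### 1.2 Notation

We identify a polynomial $p$ in $x$ with its coefficient vector. The norm $\|p\|_1$ is submultiplicative and bounds $|p|$ on $[-1,1]^d$. We write $\|p\|_\Sigma^2=p^\top\Sigma p$. Unmarked norms are Euclidean or Frobenius. In the upper bounds, constants $C$ depend only on $m$, and $\tilde O$ hides such constants and powers of $\log T$. We may assume that $T$ exceeds an absolute constant. Running times count real arithmetic operations.

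## 2 Setup and Preliminaries

In round $t\le T$, the learner sees arms $x_{t,1},\dots,x_{t,K}$ from a set $\mathcal X\subseteq[-1,1]^d$. The arms may depend arbitrarily on the past. The learner chooses $x_t=x_{t,a_t}$ and observes $y_t=F(x_t)+\eta_t$, where $F:\mathcal X\to[-1,1]$ is unknown. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_aF(x_{t,a})-F(x_t)\Big).$$

**Assumption 1 (Noise).** There is an unknown $\sigma\le1$ such that, conditionally on everything preceding $y_t$,
$$\mathbb E\eta_t=0,\qquad \mathbb E\eta_t^2=\sigma^2,\qquad \mathbb E\eta_t^4\le3.$$

After scaling, this covers all i.i.d. additive noise with mean zero and a finite fourth moment.

### 2.1 The crossing polynomial

Let $f$ be continuous on $[-1,1]$ and monotone on each piece $[\tau_{i-1},\tau_i]$, where $-1=\tau_0<\dots<\tau_m=1$. Call piece $i$ *active* at level $v$ if exactly one of $f(\tau_{i-1})$ and $f(\tau_i)$ exceeds $v$. In an active piece, let $\zeta_i(v)$ be the point separating $\{f\le v\}$ from $\{f>v\}$. Then $f(\zeta_i(v))=v$, and $\zeta_i$ is monotone in $v$. Define
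$$P_v(z)=\pm\prod_{i\text{ active}}(z-\zeta_i(v)),$$
with the plus sign exactly when $f(1)>v$.

**Lemma 1.** For all $v$ and all $z\in[-1,1]$, we have $(f(z)-v)P_v(z)\ge0$.

*Proof.* Suppose $f(z)\ne v$. Between $z$ and $1$, the indicator of $\{f>v\}$ switches once for each active $i$ with $\zeta_i(v)>z$. These indices give exactly the negative factors. ∎

## 3 Algorithm

### 3.1 Overview

`SieveSIB` takes integers $m,b\ge1$ and a learning rate $\gamma>0$. Set
$$D=\binom{d+2m}{2m},\quad \kappa=4^{-b},\quad \lambda=\kappa^2/4,\quad \ell=\lceil\log_2(4T/\kappa)\rceil,$$
$$B=2D\ell,\quad A=32B\ell,\quad L=\lceil\log_2T\rceil+3.$$
Let $u(x)\in\mathbb R^D$ list the monomials of degree at most $2m$. Then $1\le\|u(x)\|^2\le D$.

**Forecasts.** Let $V$ consist of $2^L$ equally spaced points from $-2$ to $2$. Its spacing is at most $1/T$. A forecast is a pair $(v,\omega)\in V^2$, where $v$ predicts $y$ and $\omega$ predicts $(y-v)^2$.

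Repeatedly halving $V$ gives its dyadic *blocks*. Each point lies in $L+1$ blocks. An initial segment of $V$ is a disjoint union of at most $L$ blocks, and any interval of at most $2L$.

**Sieves.** A sieve has layers $j=0,1,\dots$, with matrices $\Sigma_j$ and batch sizes $n_j=2^{\lfloor j/\ell\rfloor}$. Initially $\Sigma_0=D\cdot\mathrm{Id}$ and $\Sigma_j=\lambda\cdot\mathrm{Id}$ for $j\ge1$.

- A vector $u=u(x)$ is *routed* to the least $j$ with $u^\top\Sigma_{j+1}^{-1}u>1$. It then satisfies $u^\top\Sigma_j^{-1}u\le1$.
- Whenever layer $j$ has received $n_j$ new vectors, the average of $uu^\top$ over this batch is added to $\Sigma_{j+1}$.
- A *cell* $c$ of the sieve is a layer $j$ together with one of the successive values of $\Sigma_j$, denoted $\Sigma_c$. A routed vector belongs to the current cell of its layer.

We keep one sieve for each pair of blocks $(I,I')$. It receives the rounds whose forecasts lie in $I\times I'$.

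**Calibration.** Define a vector $\Phi_t(x,v,\omega)$ with one $\mathbb R^D$-valued component for each pair $(c,H)$ of a cell and a block. This component is $\Sigma_c^{-1/2}u(x)$ if the following two conditions hold, and zero otherwise:

- $v\in H$;
- at the start of round $t$, $u(x)$ would be routed to $c$, in a sieve $(I,I')$ with $(v,\omega)\in I\times I'$.

Thus $\|\Phi_t\|^2\le(L+1)^3$. For $\mu\in\mathbb R^2$, define the residual
$$r(v,\omega;\mu)=(\mu_1-v,\ \mu_2-2v\mu_1+v^2-\omega)^\top .$$

**Algorithm 1 (`SieveSIB`).** Set $W_0=0$. In round $t$:

1. For each arm $a$, find a distribution $\pi_a$ on $V^2$ minimizing
$$\max_{\mu\in\{-1,1\}\times\{0,2\}}\ \mathbb E_{(v,\omega)\sim\pi_a}\big[\Phi_t(x_{t,a},v,\omega)^\top W_{t-1}\,r(v,\omega;\mu)\big].$$
Put $\hat v_a=\mathbb E_{\pi_a}v$, and let $\hat a$ maximize $\hat v_a$.
2. Choose each $a\ne\hat a$ with probability $p_a=1/(K+\gamma(\hat v_{\hat a}-\hat v_a))$, and $\hat a$ with the remaining probability.
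3. For the chosen arm $a_t$, draw $(v_t,\omega_t)\sim\pi_{a_t}$. Pull the arm and observe $y_t$.
4. Set $W_t=W_{t-1}+\Phi_t(x_t,v_t,\omega_t)\,r(v_t,\omega_t;(y_t,y_t^2))^\top$.
5. Insert $u(x_t)$ into every sieve $(I,I')$ with $(v_t,\omega_t)\in I\times I'$.

Step 1 is a linear program with $O(T^2)$ variables. There are $O(T^2)$ sieves, each with at most $\ell L$ nonempty layers (Lemma 3). The running time is therefore polynomial in $T,K,D,b$.

***Connection to multicalibration.*** Step 1 is a minimax forecaster for online mean and moment multicalibration, in the style of [7, 8, 9]. Step 2 is inverse gap weighting [3, 4]. Our contribution lies in the family of tests and in the proof that passing them forces accurate forecasts.

***Connection to outlier removal.*** The sieve is an online counterpart of the outlier removal used to learn noisy halfspaces [10, 11]. Its layers resemble those of SupLinRel [12].

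## 4 Regret Analysis

### 4.1 Assumptions

**Assumption 2 (Piecewise monotone link).** $F(x)=f(x^\top\theta_*)$ with $\|\theta_*\|_1\le1$. The link $f:[-1,1]\to[-1,1]$ is 1-Lipschitz and has at most $m$ monotone pieces.

After scaling, this holds with some $m$ for every real-analytic link on a compact interval, including all the synthetic links tested in [2].

**Assumption 3 (Polynomial level sets).** For every $c\in\mathbb R$ there is a polynomial $p_c$ of degree at most $m$, with $\|p_c\|_1\le1$, such that on $\mathcal X$,
$$F\ge c+\tfrac1T\ \Rightarrow\ p_c\ge2^{-b},\qquad F\le c-\tfrac1T\ \Rightarrow\ p_c\le-2^{-b}.$$

**Remark 1 (Examples).** The parameter $b$ is only the logarithm of an inverse margin.

- If a link with $m$ monotone pieces is $s$-Hölder with constant $\Lambda\ge1$, Lemma 1 gives $b=O((m/s)\log(2\Lambda T))$.
- If the arms lie in $2^{-k}\mathbb Z^d$, it suffices that some polynomial of degree at most $m$ strictly separates each set $\{F>c\}$ from its complement. Cramer's rule then gives $b=O(D(mk+\log D))$. This covers links with jumps. It also covers multi-index rewards such as piecewise monotone functions of a quadratic form or of a ratio of polynomials.

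**Theorem 1 (Lipschitz links).** Suppose Assumptions 1 and 2 hold. With $b=\lceil m\log_2(3T)\rceil$ and $\gamma=\sqrt K\,T^{1/4}/D$, `SieveSIB` satisfies
$$\mathbb E\sum_t(F(x_t)-v_t)^2=\tilde O(D^2\sqrt T),\qquad \mathbb ER_T=\tilde O\big(\sqrt K\,d^{2m}\,T^{3/4}\big).$$

**Theorem 2 (Polynomial level sets).** Suppose Assumptions 1 and 3 hold. With $\gamma=\sqrt K\,T^{1/5}/A^{3/2}$, `SieveSIB` satisfies
$$\mathbb E\sum_t(F(x_t)-v_t)^2=\tilde O(A^3T^{3/5}),\qquad \mathbb ER_T=\tilde O\big(\sqrt K\,d^{3m}b^3\,T^{4/5}\big).$$

Taking $K=1$ gives the corresponding guarantees for online regression.

**Remark 2 (Comparison with [2]).** Under its own hypotheses, the bound of [2] is smaller. It is also polylogarithmic in $K$ and lets the noise variance change over time. For arbitrary arms, some power of $K$ is unavoidable. Take $K$ nearly orthogonal sign vectors in dimension $O(\log K)$, let $d\theta_*$ be one of them, and let $f(z)=(z-\frac12)_+$. Finding the one rewarding arm takes $\Omega(K)$ pulls.

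### 4.2 Proof Sketch

Write
$$e_t=F(x_t)-v_t,\qquad \Delta_t=\omega_t-\sigma^2 .$$
Calibration gives $\sum e_t^2\approx\sum\Delta_t$. Consider $N$ rounds with one common forecast $(v,\sigma^2+\Delta)$, and scale $P=P_v$ so that $\max|P|=1$ on them.

Testing the mean forecast against $P$ gives $\sum|e_t||P|\lesssim\sqrt T$ by Lemma 1, and hence $\sum e_t^2P^2\lesssim\sqrt T$. Testing the second forecast against $P^2$ then gives $\Delta\sum P^2\lesssim\sqrt T$. The sieve supplies a layer on which the same argument applies and $\sum P^2\gtrsim N$, up to powers of $A$. So $N\Delta\lesssim\sqrt T$, whatever the degree of $P$.

For a Lipschitz link, polylogarithmically many groups of forecasts suffice. In general, forecasts with $\Delta\approx\varepsilon^2$ need about $1/\varepsilon$ groups. Their total cost is about $\min\{T\varepsilon^2,\sqrt{T/\varepsilon}\}\le T^{3/5}$. Appendices B–D give the proofs.

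## 5 Computational Lower Bound

A CLWE sample is a pair $(g,\varphi)$ with $g\sim N(0,\mathrm{Id}_n)$ and a *phase* $\varphi\in\mathbb R/\mathbb Z$. In the *null* case, $\varphi$ is uniform and independent of $g$. In the *planted* case,
$$\varphi=\sqrt n\,\langle w,g\rangle+N(0,\beta^2)\pmod 1,$$
where the secret $w$ is uniform on the unit sphere and common to all samples.

**Assumption 4 (CLWE).** For every constant $c>0$ and $\beta=n^{-c}$, no randomized polynomial-time algorithm distinguishes the two cases with constant advantage.

Bruna et al. [5] show that a distinguisher would give polynomial-time quantum algorithms approximating worst-case lattice problems within polynomial factors. In their normalization our frequency is $\sqrt{2\pi n}$, above the required $2\sqrt n$. See [6] for a classical reduction from LWE.

**Theorem 3 (Lower bounds).** Suppose Assumption 4 holds, let $K=2$, and fix $C,\delta>0$. For each family below, no policy running in time $\mathrm{poly}(d,T)$ satisfies $\mathbb ER_T\le Cd^CT^{q-\delta}$ for all $d$, all $T$ and all instances.

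**(a)** $q=3/4$: Assumption 2 holds with a continuously differentiable unimodal link, the arms are i.i.d., and the noise is $N(0,1)$.

**(b)** $q=4/5$: Assumption 3 holds with $m=2$ and $b=\lceil5\log_2T\rceil$, the pairs of arms are i.i.d. across rounds, and the noise is $N(0,1)$.

**(c)** $q=1$: Assumption 3 holds with the same $m$ and $b$, the arms are i.i.d., and the rewards lie in $\{-1,1\}$.

The arm distribution is unknown to the learner in all three cases, so the result of [2] does not apply.

### 5.1 Proof Sketch

**Step 1: Keeping one period.** For a small offset $a$ and a random angle $\alpha$, we combine two CLWE samples into a vector whose hidden projection is close to $a+j_1\cos\alpha+j_2\sin\alpha$, with $j\in\mathbb Z^2$. When $j=0$, the projection reveals $a$. Otherwise the angle blurs it.

**Step 2: Cancelling the other periods.** We give the offsets $-h,0,h$ rewards proportional to $\frac12,-1,\frac12$, at an amplitude of about $h^2$. For $j\ne0$, the mean reward is a second difference of size about $h^4$. The resulting data cannot be told apart from a unimodal instance for about $h^{-8}$ rounds.

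**Step 3: From regret to distinguishing.** At $T\approx h^{-8}$, a policy with regret much below $h^2T\approx T^{3/4}$ beats random choice. This is impossible in the null case. Stacking $h^{-2}$ independent copies at different reward levels gives $T^{4/5}$. Appendix E gives the proof.

## 6 Conclusion and Open Problems

With noise of constant variance, piecewise monotone single index bandits can be learned efficiently without Stein's identity or a model for the arms. Under CLWE, the optimal polynomial-time exponent is $3/4$ for Lipschitz links and $4/5$ for general polynomial level sets.

We have not optimized the powers of $d$ and $K$. The algorithm is too slow for practical use, and we report no experiments. For single index links that satisfy only Assumption 3, our results leave the exponent between $3/4$ and $4/5$. It is also open whether an unknown but smooth arm density restores the exponent $2/3$ in polynomial time.

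## A Other Related Work

**Index bandits.** The papers [13, 14] treat single index rewards with stochastic contexts, under monotonicity or kernel assumptions. The paper [15] treats monotone multi-index rewards with i.i.d. contexts and inverse-regression conditions.

**Distribution-free regression.** Monotone Lipschitz links can be learned by the Isotron and its successors [16, 17], and through omniprediction [18, 19]. The case $m=1$ of Lemma 1 is the monotonicity inequality behind those methods. Kalai [20] learns Lipschitz functions whose level sets are halfspaces, at a cost polynomial in the Lipschitz constant. Assumption 3 is a polynomial version of that class without the continuity requirement.

**Hardness.** Periodic links are hard to learn even from Gaussian inputs [21], which motivates a restriction on shape. Rejection sampling on the CLWE phase comes from [5]. Theorem 3(c) is close in spirit to the hardness of learning halfspaces with Massart noise [22].

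## B Proofs of the Common Lemmas

**Lemma 2 (Inverse gap weighting; cf. [3]).** $\mathbb ER_T\le2KT/\gamma+\gamma\,\mathbb E\sum_te_t^2$.

*Proof.* Fix a round with mean rewards $F_a$ and best arm $a^*$. Put $\mathcal E=\sum_ap_a(\hat v_a-F_a)^2$ and $G=\hat v_{\hat a}-\hat v_{a^*}\ge0$. The conditional expected regret is
$$\sum_ap_a(\hat v_{\hat a}-\hat v_a)+\sum_ap_a(\hat v_a-F_a)+(F_{a^*}-\hat v_{a^*})-G.$$
The first term is at most $(K-1)/\gamma$. The second is at most $\frac1{2\gamma}+\frac\gamma2\mathcal E$. The third is at most $\frac1{2\gamma p_{a^*}}+\frac\gamma2\mathcal E$, and $1/p_{a^*}\le K+\gamma G$. The total is at most $2K/\gamma+\gamma\mathcal E$. Jensen's inequality gives $\mathbb E\mathcal E\le\mathbb Ee_t^2$. ∎

The regret bounds in Theorems 1 and 2 therefore follow from their squared-error bounds.

For a given sieve, let $\Lambda_j$ be the set of rounds in layer $j$, and let $\Lambda_j'$ be those in completed batches. From now on $\Sigma_j$ denotes the final matrix, which dominates its earlier values. Every polynomial $p$ of degree at most $2m$ satisfies
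$$|p(x_t)|\le\|p\|_{\Sigma_j}\ \ (t\in\Lambda_j),\qquad \|p\|_{\Sigma_{j+1}}^2=\lambda\|p\|^2+\frac1{n_j}\sum_{t\in\Lambda_j'}p(x_t)^2.\tag{1}$$

**Lemma 3 (Size of a sieve).** Each layer $j$ has at most $Bn_j$ rounds and at most $B$ cells. If layer $j\ge1$ is nonempty, then layer $j-1$ has completed a batch. At most $\ell L$ layers are nonempty.

*Proof.* The matrix $\Sigma_{j+1}$ is fixed while layer $j$ collects a batch, and every vector in the batch has $u^\top\Sigma_{j+1}^{-1}u>1$ for that value. Since $\det(\mathrm{Id}+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, each batch at least doubles the determinant.

The determinant starts at $\lambda^D$. By the trace bound, it never exceeds $(\lambda+T)^D$. So a layer completes at most $D\log_2(1+T/\lambda)\le B-1$ batches, which proves the first claim.

No vector reaches layer $j\ge1$ while its matrix is $\lambda\cdot\mathrm{Id}$, because $\|u\|^2\ge1>\lambda$. This proves the second claim. It also gives $n_{j-1}\le T$, which implies the third. ∎

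**Lemma 4 (A representative layer).** Suppose a sieve contains $N\ge A$ rounds. Let $Q$ have degree at most $2m$ and $\|Q\|_1\le1$. Suppose $|Q(x_t)|\ge\kappa$ on all but at most $N/A$ of these rounds. Then some layer $j\ge1$ satisfies
$$\sum_{t\in\Lambda_j}|Q(x_t)|\ge\frac NA\,\|Q\|_{\Sigma_j}.$$

*Proof.* Let $J$ be the last nonempty layer, and put $S_j=\|Q\|_{\Sigma_j}$. Lemma 3 gives $N\le B\sum_{j\le J}n_j\le2B\ell n_J$. Hence $n_J\ge16N/A\ge16$. It follows that $J\ge4\ell$, and that $n_j\ge8N/A$ for all $j\ge J-\ell$.

Layer $J-1$ has a completed batch, and $|Q|\ge\kappa$ on at least half of it. By (1),
$$S_J^2\ge\kappa^2/2=2\lambda,\qquad S_{J-\ell}^2\le2T.$$
Since $2^{-\ell}\sqrt{2T}<\kappa/\sqrt2$, some $j\in[J-\ell,J-1]$ has $S_{j+1}\ge S_j/2$. Take the largest such $j$. Then $S_{j+1}\ge S_J$, so $\lambda\le S_{j+1}^2/2$. Both parts of (1) now give
$$\frac{S_j^2}8\le\frac{S_{j+1}^2}2\le\frac1{n_j}\sum_{t\in\Lambda_j}Q(x_t)^2\le\frac{S_j}{n_j}\sum_{t\in\Lambda_j}|Q(x_t)|.$$
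The claim follows from $n_j\ge8N/A$. ∎

Put $\bar r_t=(e_t,\ e_t^2-\Delta_t)^\top$. By Assumption 1, this is the conditional mean of the residual in Step 4.

**Lemma 5 (Calibration).** There are random numbers $\Gamma_s\ge0$, one for each sieve, such that $\Gamma^2:=\sum_s\Gamma_s^2$ satisfies $\mathbb E\Gamma^2\le CL^4BT$ and the following holds on every sample path. For every sieve $s=(I,I')$, layer $j$, polynomial $p$ of degree at most $2m$, and function $a:I\to\mathbb R$ with total variation $\mathrm{TV}(a)$,
$$\Big\|\sum_{t\in\Lambda_j}a(v_t)p(x_t)\bar r_t\Big\|\le\big(\|a\|_\infty+\mathrm{TV}(a)\big)\,\Gamma_s\,\|p\|_{\Sigma_j}.$$

*Proof.* Put $R=(L+1)^{3/2}$. For any $\mu\in[-1,1]\times[0,2]$, the grid point nearest to $(\mu_1,\mu_2-\mu_1^2)$ has $\|r(v,\omega;\mu)\|\le1/T$. The payoff in Step 1 is affine in $\mu$. By the minimax theorem, $\pi_a$ therefore has payoff at most $R\|W_{t-1}\|/T$ for every $\mu$ in this rectangle.

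The true moments $(F(x_t),F(x_t)^2+\sigma^2)$ lie in the rectangle, and the residual has a bounded second moment. Hence
$$\mathbb E\|W_t\|^2\le\mathbb E\|W_{t-1}\|^2+\frac{2R}T\,\mathbb E\|W_{t-1}\|+CR^2.$$
The triangle inequality gives $\mathbb E\|W_{t-1}\|\le CRT$, so $\mathbb E\|W_T\|^2\le CR^2T$.

Let $G=\sum_t\Phi_t(x_t,v_t,\omega_t)\bar r_t^\top$. Then $W_T-G$ is a sum of martingale differences, each with second moment at most $CR^2$. So $\mathbb E\|G\|^2\le CR^2T$. Let $G_s$ be the part of $G$ belonging to sieve $s$, and set $\Gamma_s=\sqrt{LB}\,\|G_s\|$.

Fix $v\in V$. Split $\Lambda_j$ into at most $B$ cells $c$, and split $V\cap[-2,v]$ into at most $L$ blocks $H$. By Cauchy–Schwarz,
$$\Big\|\sum_{t\in\Lambda_j,\ v_t\le v}p(x_t)\bar r_t\Big\|\le\sum_{c,H}\|p\|_{\Sigma_c}\|G_{c,H}\|\le\Gamma_s\|p\|_{\Sigma_j}.$$
Summation by parts in $v$ finishes the proof. ∎

Because this bound holds on every path, we may choose $p$, $a$ and $j$ after seeing the data.

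Apply Lemma 5 with $a=p=1$ to every layer of the sieve $(V,V)$. Since $\|1\|_{\Sigma_j}^2\le2B$, we obtain
$$\sum_te_t^2\le\sum_t\Delta_t+\ell L\sqrt{2B}\,\Gamma.\tag{2}$$
It remains to bound $\sum_t\Delta_t$.

## C Proof of Theorem 1

Write $z=x^\top\theta_*$, and regard polynomials in $z$ as polynomials in $x$. For $|c|\le1$, the polynomial $z-c$ has $\ell_1$ norm at most $2$.

### C.1 Grouping the levels

For a piece $i$ active at level $v$, put
$$\delta_i(v)=\operatorname{dist}\big(\zeta_i(v),\{\tau_{i-1},\tau_i\}\big)+1/T\in[1/T,2].$$
Cut each piece at its midpoint, and at the points at distance $1/T,2/T,4/T,\dots$ from the nearer endpoint. Label each $v\in V$ by the bits $\mathbf 1\{f(\tau_i)>v\}$ and by the subintervals containing its crossings.

The crossings move monotonically, so the label changes $O(m\log T)$ times along $V$. Thus $V$ splits into $O(m\log^2T)$ blocks $I$ of constant label. On each such block, the set $\mathcal A$ of active pieces and the leading sign of $P_v$ are constant. Moreover,
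$$|\zeta_i(v)-\zeta_i(v')|\le\delta_i(v)\qquad(v,v'\in I,\ i\in\mathcal A).\tag{3}$$

Fix such a block and a point $v_0\in I$. Set $c_i=\zeta_i(v_0)$, $\delta_i=\delta_i(v_0)$, and
$$Q=8^{-m}\prod_{i\in\mathcal A}\big((z-c_i)^2+\delta_i^2\big).$$
Then $\|Q\|_1\le1$, and $Q\ge(8T^2)^{-m}\ge\kappa$ everywhere.

**Lemma 6.** For $v\in I$, $z\in[-1,1]$ and $e=f(z)-v$,
$$e^2\sqrt{Q}\le C\,e\,P_v(z)+T^{-2}\sqrt{Q}.$$

*Proof.* Lemma 1 gives $eP_v(z)=|e||P_v(z)|$, so we may assume $|e|\ge1/T$. The Lipschitz condition gives $|z-\zeta_i(v)|\ge|e|\ge1/T$ for every $i\in\mathcal A$. By (3), $|\zeta_i(v)-c_i|\le\delta_i(v)$ and $\delta_i\le2\delta_i(v)$.

If $z$ is not interior to piece $i$, then $\delta_i(v)\le2|z-\zeta_i(v)|$. Therefore
$$\sqrt{(z-c_i)^2+\delta_i^2}\le|z-\zeta_i(v)|+3\delta_i(v)\le7|z-\zeta_i(v)|.$$
At most one active piece has $z$ in its interior. Its factor is at most $3\le3|z-\zeta_i(v)|/|e|$. If there is no such piece, use $|e|\le3$ instead. In both cases $|e|\sqrt Q\le C|P_v(z)|$. ∎

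### C.2 Bounding one sieve

Partition $\{\omega\in V:\omega-\sigma^2\ge1/T\}$ into $O(\log^2T)$ blocks $I'$, on each of which $\omega-\sigma^2$ varies by a factor of at most $2$. Consider the sieve $(I,I')$, and let $N$ be its number of rounds. We claim that
$$\sum_{t\text{ in the sieve}}\Delta_t\le CA\,(B^{1/4}\Gamma+1).\tag{4}$$
This is immediate if $N<A$. Otherwise, let $j\ge1$ be the layer that Lemma 4 gives for $Q$, and put $S=\|Q\|_{\Sigma_j}$. By (1), $S\ge\kappa\ge\lambda$.

*The mean test.* Expand $P_v=\pm\sum_{U\subseteq\mathcal A}a_U(v)p_U$, where
$$a_U(v)=\prod_{i\in U}\frac{c_i-\zeta_i(v)}{\delta_i},\qquad p_U=\prod_{i\in U}\delta_i\prod_{i\in\mathcal A\setminus U}(z-c_i).$$
By (3), $a_U$ is a product of monotone functions bounded by $1$ in absolute value. So $\|a_U\|_\infty+\mathrm{TV}(a_U)\le1+2m$. Also $\|p_U\|_1\le2^m$ and $p_U^2\le8^mQ$. By (1), Lemma 3 and Cauchy–Schwarz,
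$$\|p_U\|_{\Sigma_j}^2\le4^m\lambda+\frac{8^m}{n_{j-1}}\sum_{t\in\Lambda'_{j-1}}Q(x_t)\le C\sqrt B\,S.$$
The first coordinate of Lemma 5 therefore gives
$$\sum_{t\in\Lambda_j}e_tP_{v_t}(x_t^\top\theta_*)\le CB^{1/4}\Gamma\sqrt S.$$
Since $Q\le S$ on $\Lambda_j$, Lemma 6 yields
$$\sum_{t\in\Lambda_j}e_t^2Q(x_t)\le\sqrt S\sum_{t\in\Lambda_j}e_t^2\sqrt{Q(x_t)}\le(CB^{1/4}\Gamma+1)S.$$

*The variance test.* The second coordinate of Lemma 5, with $p=Q$ and $a=1$, gives
$$\sum_{t\in\Lambda_j}\Delta_tQ(x_t)\le\sum_{t\in\Lambda_j}e_t^2Q(x_t)+\Gamma S\le(CB^{1/4}\Gamma+1)S.$$
By Lemma 4, the left side is at least $\Delta_{\min}NS/A$, where $\Delta_{\min}=\min I'-\sigma^2$. Every round in the sieve has $\Delta_t\le2\Delta_{\min}$. This proves (4).

### C.3 Summation

Rounds with $\Delta_t<1/T$ contribute at most $1$ to $\sum_t\Delta_t$. The remaining rounds lie in $O(m\log^4T)$ sieves satisfying (4). For our choice of $b$, we have $A,B=\tilde O(D)$ and $\mathbb E\Gamma=\tilde O(\sqrt{DT})$. Hence (2) gives
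$$\mathbb E\sum_te_t^2=\tilde O(D^{7/4}\sqrt T)\le\tilde O(D^2\sqrt T).$$
Lemma 2 and $D\le(d+1)^{2m}$ complete the proof. ∎

## D Proof of Theorem 2

Put $\rho=1/(320A)$.

**Lemma 7.** Let $s=(I,I')$ be a sieve with $N$ rounds. Suppose $\sigma^2+\varepsilon^2\in I'$ for some $\varepsilon>0$ with
$$\operatorname{diam}I\le\rho\varepsilon,\qquad \operatorname{diam}I'\le\rho\varepsilon^2,\qquad \rho\varepsilon\ge1/T.$$
Then either $N<A$ or $N\varepsilon^2\le CA^2\Gamma_s$.

*Proof.* Assume $N\ge A$. For $\alpha\in[1,2]$, call a round *bad* if $e_t$ is within $2\rho\varepsilon$ of $\alpha\varepsilon$ or of $-\varepsilon/\alpha$, and *good* otherwise. For uniform $\alpha$, each round is bad with probability at most $4\rho+16\rho$. Fix an $\alpha$ for which at most $20\rho N=N/(16A)$ rounds are bad.

Choose $v_0\in I$, and define
$$Q=p_{v_0+\alpha\varepsilon}\cdot p_{v_0-\varepsilon/\alpha},\qquad q_t=(e_t-\alpha\varepsilon)(e_t+\varepsilon/\alpha).$$
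Then $Q$ has degree at most $2m$ and $\|Q\|_1\le1$.

On a good round, replacing $v_t$ by $v_0$ preserves the sign of each factor of $q_t$ and leaves its magnitude at least $\rho\varepsilon\ge1/T$. By Assumption 3, $Q(x_t)$ then has the sign of $q_t$, and $|Q(x_t)|\ge\kappa$.

The two thresholds are between $2\varepsilon$ and $\frac52\varepsilon$ apart. So $|q_t|\ge2\rho\varepsilon^2$ on good rounds, and $|q_t|\le6\rho\varepsilon^2$ on bad rounds.

Now set
$$\tilde q_t=(e_t^2-\Delta_t)-(\alpha-1/\alpha)\,\varepsilon\,e_t .$$
Then $|\tilde q_t-q_t|=|\Delta_t-\varepsilon^2|\le\rho\varepsilon^2$. It follows that
$$\tilde q_tQ(x_t)\ge\rho\varepsilon^2|Q(x_t)|\,\big(1-8\cdot\mathbf 1\{t\text{ bad}\}\big).$$
Apply Lemma 4 to $Q$. For the resulting layer $j$, put $S=\|Q\|_{\Sigma_j}>0$. Using $|Q|\le S$ on $\Lambda_j$,
$$\sum_{t\in\Lambda_j}\tilde q_tQ(x_t)\ge\rho\varepsilon^2\Big(\frac{NS}A-\frac{8NS}{16A}\Big)=\frac{\rho\varepsilon^2NS}{2A}.$$
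Since $\varepsilon^2\le2$, $\tilde q_t$ is a fixed linear functional of $\bar r_t$ with norm at most $3$. Lemma 5 bounds the left side by $3\Gamma_sS$, and the claim follows. ∎

Let $\varepsilon_*=A^{3/2}T^{-1/5}$. Then $\rho\varepsilon_*\ge1/T$ once $T$ exceeds an absolute constant. Rounds with $\Delta_t\le\varepsilon_*^2$ contribute at most $A^3T^{3/5}$ to $\sum_t\Delta_t$.

For each scale $\nu\in\{\varepsilon_*,2\varepsilon_*,4\varepsilon_*,\dots\}$ with $\nu^2\le2$, consider the rounds with $\Delta_t\in[\nu^2,4\nu^2]$. Take the coarsest dyadic partitions of $V$ into blocks $I$ of diameter at most $\rho\nu$ and blocks $I'$ of diameter at most $\rho\nu^2$. Keep only those $I'$ that meet $\sigma^2+[\nu^2,4\nu^2]$.

These rounds are then covered by $M_\nu\le CA^2/\nu$ sieves. Each satisfies the hypotheses of Lemma 7 with some $\varepsilon\in[\nu,2\nu]$. By Cauchy–Schwarz over the sieves,
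$$\sum_{t:\ \nu^2\le\Delta_t\le4\nu^2}\Delta_t\le CA^2\sqrt{M_\nu}\,\Gamma+CA\nu^2M_\nu\le CA^3\big(\Gamma\nu^{-1/2}+\nu\big).$$
Summing over $\nu$ gives $CA^3(\Gamma\varepsilon_*^{-1/2}+1)$. Since $\mathbb E\Gamma=\tilde O(\sqrt{AT})$, inequality (2) yields $\mathbb E\sum_te_t^2=\tilde O(A^3T^{3/5})$. Lemma 2 and $A=\tilde O(Db^2)$ complete the proof. ∎

## E Proof of Theorem 3

Notation is local to this appendix. Fix a large integer $k$, let $n\to\infty$, and set $h=n^{-k}$ and $\beta=h^{10}$. The constants $c_0,C_0,C_1,C_2$ do not depend on $k$.

### E.1 The Hard Instance

Fix a nonzero, piecewise polynomial, twice continuously differentiable function $\chi:\mathbb R\to[0,1]$ supported in $[\frac54,\frac74]$. Let $\bar\chi=\int\chi$.

**Link.** Put $\nu=h^2/n^4$. Let $f_h$ equal $-\bar\chi$ on $(-\infty,0]$, rise to $\bar\chi/2$ at $\nu$, fall to $0$ at $2\nu$, and vanish afterwards. Cubic interpolation makes $f_h$ unimodal and continuously differentiable, with $|f_h'|\le3/\nu$.

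The function $\psi(\xi)=f_h(\xi^2/n^4)$ is $(9/h)$-Lipschitz and vanishes for $|\xi|\ge2h$. For a unit vector $w$, put $\theta_w=w\otimes w/n$, so that $\|\theta_w\|_1\le1$.

**Sampler.** Given CLWE samples, generate a pair $(x,Y)$ as follows.

1. Draw $i$ uniformly from $\{-1,0,1\}$ and $\alpha$ uniformly from $[\frac1{8n},\frac1{4n}]$. Put $a=ih$.
2. Read fresh samples until the phase is within $\beta^2$ of $a\cos\alpha$, and call the accepted vector $g_1$. Obtain $g_2$ in the same way with target $a\sin\alpha$.
3. Put $g=g_1\cos\alpha+g_2\sin\alpha$. Let $x$ be $g\otimes g/n^2$, clipped coordinatewise to $[-1,1]$.
4. Put $Y=\chi(8n\alpha)/2$ if $i=\pm1$, and $Y=-\chi(8n\alpha)$ if $i=0$.

**Rewards.** The integer $C_0$ below is fixed in Lemma 8.

- For (a) and (b), set $\epsilon=\nu/4$, $y=\epsilon Y+N(0,1)$, and $T_1=h^{-8}n^{-C_0-1}$.
- For (c), set $\epsilon=1/2$, let $y\in\{-1,1\}$ have mean $\epsilon Y$, and set $T_1=h^{-4}n^{-C_0-1}$.

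In the planted case with secret $w$, let $\mathcal D_w$ be the law of $x$. Define $y^*$ like $y$, with $f_h(\theta_w^\top x)$ in place of $Y$. Thus $(x,y^*)$ follows an exact single index model.

**Lemma 8.** The sampler runs in expected polynomial time. There are absolute constants $C_0\in\mathbb N$ and $c_0>0$ such that the following hold for large $n$.

1. In the null case, $x$ and $y$ are independent.
2. In the planted case, $4T_1$ independent copies of $(x,y)$ are within total variation distance $o(1)$ of $4T_1$ independent copies of $(x,y^*)$, uniformly in $w$.
3. For independent $x,x'\sim\mathcal D_w$, we have $\mathbb E|f_h(\theta_w^\top x)-f_h(\theta_w^\top x')|\ge c_0/n$.

*Proof.* In the null case, each sample is accepted with probability $2\beta^2$, and $g$ is standard Gaussian given $(i,\alpha)$. This proves the first claim.

In the planted case, put $\xi=\sqrt n\langle w,g\rangle$. The component of $g$ orthogonal to $w$ is standard Gaussian on $w^\perp$ and independent of $(i,\alpha,\xi)$.

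*Step 1: An ideal law.* Let $\phi$ be the $N(0,n)$ density. Let $\varpi$ be the density of an independent sum $N(0,\beta^2)+\mathrm{Unif}[-\beta^2,\beta^2]$. For a target $a'$, the scaled projection of the accepted vector has density proportional to
$$s\mapsto\phi(s)\sum_{j\in\mathbb Z}\varpi(s-j-a').$$
The acceptance probability is $2\beta^2$ times the integral of this function.

We make three changes to the function, each costing $O(\beta)$ in $L^1$:

- Replace $\phi(s)$ by $\phi(j+a')$ in the $j$th term, using $\sup_t\sum_j|\phi'(j+t)|=O(1)$.
- Replace $\varpi$ by the $N(0,\beta^2)$ density.
- Drop the terms with $|j|>n$, whose total mass is exponentially small.

Poisson summation gives $\sum_j\phi(j+a')=1+O(e^{-n})$. So the acceptance probability is at least $\beta^2$, which gives the running time.

It also follows that the law of $(i,\alpha,\xi)$ is within total variation distance $O(\beta)$ of the following *ideal law*. Write $s_j(\alpha)=j_1\cos\alpha+j_2\sin\alpha$. Draw $(i,\alpha,j)$, with $j\in\{-n,\dots,n\}^2$, from the density proportional to
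$$\phi(j_1+a\cos\alpha)\,\phi(j_2+a\sin\alpha)=\phi(j_1)\phi(j_2)\exp\Big(-\frac{2as_j(\alpha)+a^2}{2n}\Big).$$
Then set $\xi_0=a+s_j(\alpha)$ and $\xi=\xi_0+N(0,\beta^2)$, with independent noise.

*Step 2: The conditional mean.* We show that, under the ideal law,
$$\big|\mathbb E[Y\mid j,\xi_0]-\psi(\xi_0)\big|\le n^{C_1}h^2.\tag{5}$$
If $j=0$, then $\xi_0=ih$, and $\alpha$ is uniform and independent of $i$. The conditional mean is exactly $\psi(\xi_0)$.

Suppose $j\ne0$. If $j_1\ne0$, then $|s_j|\ge\cos\alpha-n\sin\alpha\ge\frac12$. If $j_1=0$, then $|s_j|\ge\sin\alpha\ge\frac1{9n}$. Since $s_j'=s_{(j_2,-j_1)}$, we also have $|s_j'|\ge\frac1{9n}$. All derivatives of $s_j$ are bounded by $2n$. In particular, $s_j$ is invertible on the range of angles, and $2h<|\xi_0|\le3n$. Hence $\psi(\xi_0)=0$.

For fixed $\xi_0$ and $|a|\le h$, define $\alpha(a)=s_j^{-1}(\xi_0-a)$ and
$$U(a)=\frac{\exp\big(-(2a\xi_0-a^2)/(2n)\big)}{|s_j'(\alpha(a))|},\qquad \tilde U(a)=U(a)\,\chi(8n\alpha(a)).$$
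Set both functions to zero where $\alpha(a)$ is undefined. By a change of variables, the conditional law of $i$ is proportional to $U(ih)$. Therefore
$$\mathbb E[Y\mid j,\xi_0]=\frac{\tilde U(h)-2\tilde U(0)+\tilde U(-h)}{2\,\big(U(h)+U(0)+U(-h)\big)}.$$
The cutoff $\chi$ vanishes near both ends of the range of angles, so $\tilde U$ is twice continuously differentiable. The bounds on $s_j$ and the chain rule give $|\tilde U''|\le n^{O(1)}$. The numerator is thus at most $n^{O(1)}h^2$ in absolute value. Almost surely some term of the denominator is nonzero, and every nonzero value of $U$ is at least $1/(4n)$. This proves (5).

*Step 3: Comparing the rewards.* Under the ideal law, define $y^0$ like $y$, with $\psi(\xi_0)$ in place of $Y$. Condition on $(j,\xi_0)$. Put $E=\epsilon(Y-\psi(\xi_0))$, and let $E'$ be a conditionally independent copy.

For Gaussian rewards, the chi-square divergence of $y$ from $y^0$ equals $\mathbb E\exp(EE')-1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, and $\epsilon\le h^2$, inequality (5) bounds it by
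$$(\mathbb EE)^2+(2\epsilon)^4\le n^{C_0}h^8$$
for a suitable $C_0$. For binary rewards, the divergence is at most $2(\mathbb EE)^2\le n^{C_0}h^4$.

In both cases, $4T_1$ copies of $(j,\xi_0,y)$ have chi-square divergence at most $e^{4/n}-1$ from $4T_1$ copies of $(j,\xi_0,y^0)$. The arm $x$ is generated from $\xi_0$ and independent randomness. By data processing, the same bound holds for $(x,y)$ and $(x,y^0)$.

Clipping occurs with exponentially small probability. Without it, $\theta_w^\top x=\xi^2/n^4$. The Lipschitz bound on $\psi$ therefore gives
$$\mathbb E\big|f_h(\theta_w^\top x)-\psi(\xi_0)\big|=O(\beta/h).\tag{6}$$
So replacing $y^0$ by $y^*$ costs $O(\beta/h)$ per copy in total variation. Passing between the actual and ideal laws costs $O(\beta)$ per copy. Since $T_1\beta/h\le h\to0$, the second claim follows.

Finally, under the ideal law, $\psi(\xi_0)=-\bar\chi$ on the event $\{j=0,\ i=0\}$, which has probability $\Omega(1/n)$. Also $\psi(\xi_0)=0$ with probability at least $1/2$. Together with (6) and Step 1, this proves the third claim. ∎

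### E.2 The Bandit Instances

Let $N=h^{-2}$ in case (b) and $N=1$ otherwise. Put $T=NT_1$ and $d=n^2+1$. Given unit vectors $w_0,\dots,w_{N-1}$, each round draws $l$ uniformly from $\{0,\dots,N-1\}$. It then offers two arms $(l/N,x)$, with independent $x\sim\mathcal D_{w_l}$. The mean reward is
$$F(l/N,x)=l/N+\epsilon f_h(\theta_{w_l}^\top x).$$
For large $k$, these instances belong to the stated families.

**(a)** The arms are i.i.d., and $\epsilon f_h$ is unimodal and 1-Lipschitz.

**(b)** Given $c$, choose $l$ with $l/N$ nearest to $c$. Let $P$ be the crossing polynomial of $\epsilon f_h$ at level $c-l/N$. Writing $x_0$ for the first coordinate, put
$$p_c=\frac{5(Nx_0-l)+P(\theta_{w_l}^\top x)}{10N+4}.$$
This polynomial has degree at most $2$ and $\|p_c\|_1\le1$. If $Nx_0\ne l$, then $F-c$ has the sign of $Nx_0-l$, because $\epsilon\le1/(4N)$. The numerator has the same sign and magnitude at least $1$, because $|P|\le4$. If $Nx_0=l$ and $|F-c|\ge1/T$, then $P$ has the correct sign and $|P|\ge T^{-2}$. In all cases the margin is at least $T^{-5}$.

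**(c)** The link $f_h/2$ is $T$-Lipschitz. Its crossing polynomials, divided by $4$, have margin at least $T^{-4}/4\ge T^{-5}$.

### E.3 The Distinguisher

Suppose a polynomial-time policy has $\mathbb ER_T\le Cd^CT^{q-\delta}$ on the family. In all three cases, $\epsilon\ge n^{-C_2}T^{q-1}$, and $T\ge n^k$ for large $k$. We can therefore fix $k$ so large that, for large $n$,
$$\mathbb ER_T\le\epsilon T/n^3\qquad\text{and}\qquad\epsilon\sqrt{T_1}\ge n^3.\tag{7}$$

Given a CLWE challenge, choose $l^*$ uniformly. For each $l\ne l^*$, draw an independent uniform secret $w_l$, and use it to simulate the rounds with index $l$ exactly. In rounds with index $l^*$, apply the sampler twice to the challenge, and use the arms $(l^*/N,x)$ with rewards $l^*/N+y$.

Run the policy, showing it only the reward of the arm it chooses. Let $\mathcal T$ be the set of rounds with index $l^*$. Declare "planted" if
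$$Z=\sum_{t\in\mathcal T}\big(y_{t,a_t}-y_{t,3-a_t}\big)>\epsilon T_1/n^2.$$

*Null case.* In a round of $\mathcal T$, the two rewards are i.i.d. and independent of the policy's choice. So $Z$ is a sum of martingale differences, with $\mathbb EZ^2=O(T_1)$. By (7) and Chebyshev's inequality, we declare "planted" with probability $o(1)$.

*Planted case.* We have $|\mathcal T|\le2T_1$ with probability $1-o(1)$. By Lemma 8, replacing each challenge reward $y$ by $y^*$ changes probabilities by $o(1)$.

After this replacement, the policy faces an instance from Section E.2 with i.i.d. uniform secrets, and its run is independent of $l^*$. Its regret $R_{\mathcal T}$ on $\mathcal T$ therefore has expectation $\mathbb ER_T/N\le\epsilon T_1/n^3$. Moreover,
$$Z=\sum_{t\in\mathcal T}|F(x_{t,1})-F(x_{t,2})|-2R_{\mathcal T}+Z',$$
where the noise term $Z'$ is a sum of martingale differences with $\mathbb EZ'^2=O(T_1)$.

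Given the secrets and $l^*$, the first sum has mean at least $c_0\epsilon T_1/n$ by Lemma 8, and variance $O(T_1)$. By (7) and the inequalities of Chebyshev and Markov, we declare "planted" with probability $1-o(1)$.

The distinguisher runs in expected polynomial time. Stopping it at $n$ times that polynomial bound changes each probability by at most $1/n$. It then contradicts Assumption 4 with $\beta=n^{-10k}$. ∎
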